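# A Simpler Cost-scaling Algorithm for Dijoins and Connectivity Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Gabow's cost-scaling time bounds for minimum-cost dijoins and minimum-cost $k$-edge-connected orientations. The proof also improves the bounds. Consider a graph with $n$ vertices, $m$ edges and integral costs of magnitude at most $N$. For $k\le n$, a minimum-cost $k$-edge-connected orientation, if one exists, is found deterministically in time $O((\sqrt{kn}+k\log n)\,nm\log(nN))$. A minimum-cost dijoin is found in time $O(n^{3/2}m\log(nN))$. Each scale is a push-relabel computation on in-degree vectors. Solutions are kept sparse by contracting highly connected sets of inexpensive edges.

## 1. Introduction

Dijoins and connectivity orientation are two classical submodular flow problems. A set of arcs in a digraph is a *dijoin* if adding their reversals (equivalently, contracting them) makes the digraph strongly connected. In the *orientation problem* both directions of every edge of an undirected graph have a cost. We must choose directions of least total cost so that at least $k$ arcs enter every nonempty proper vertex set. An orientation with this property is called *$k$-connected* here.

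Let $n$ and $m$ count vertices and edges, and let the costs be integers of magnitude at most $N\ge1$. The main theorem of Gabow [Ga93, Theorem 7.1] finds a minimum-cost dijoin in time
$$O(\min\{n^{2/3},\sqrt m\}\,nm\log(nN))$$
and solves the orientation problem, where $k\le n$, in time
$$O((\min\{(kn)^{2/3}nm,\ nm^{3/2}+m^2\log n\}+k^3n^2\log(n/k))\log(nN)).$$
Under the same assumptions we prove the bounds $O(n^{3/2}m\log(nN))$ and $O((\sqrt{kn}+k\log n)nm\log(nN))$, which imply these. We do not treat the other 0-1 submodular flow problems to which Gabow's framework applies.

Algorithms that do not scale descend from Frank's [F82]. They find orientations in time $O(kn^2m)$ [Ga95b], or $O(k^3n^3+kn^2m)$ with elementary data structures [IK]. Nalam and Saranurak [NS] improve on Gabow's bound when the optimum dijoin is small. We know of no proof of the two displayed bounds other than the original one.

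Three choices shorten the argument.

- The connectivity constraint is imposed on an in-degree vector, kept separately from the current orientation. The optimality conditions are relaxed by one unit for both objects. This removes the induced intersecting problem, the topological numbers and the vertex-weight transformation of [Ga93].
- Each scale contracts the subgraphs that are $2k$-edge-connected by inexpensive edges, and discounts the rounded costs by a constant. This replaces potential compression and the analysis of growing solutions. It is also the source of the better bounds.
- Two families of $k$ spanning trees answer all questions about the in-degree vector. They replace the oracle of [Ga95b] and its repeated reconstruction. They also give a short algorithm for finding a feasible orientation.

Most ingredients have earlier sources. Potentials and jumps come from [F82], and Lemmas 2.1–2.2 are standard facts about base polyhedra. Push-relabel cost scaling is due to Goldberg and Tarjan [GoT]; for push-relabel with submodular constraints see [IMS, FM]. Ending an auction early and finishing with shortest paths is the method of Orlin and Ahuja [OA], carried to matroids in [FZ, SI]. Comparison with the previous scale follows [GaT89, Ga93], and our discount resembles the one-sided tolerances of [DP]. Dividing the minimum cuts by a root is used in [Ga95b, IK]. Our tree update is the matroid-union search of [RT], phrased with colors as in [ST]. Our search for a jump contracts minimum cuts in the spirit of [Ga16]. We prove everything we need of these ideas.

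Section 2 gives the Main Routine, and Section 3 the procedure that does the work of a scale. Section 4 implements the operations on in-degree vectors. Section 5 proves the theorem. Section 6 supplies the feasible orientations that the Main Routine uses.

We end with notation and the two results taken from the literature. Graphs may have parallel edges; loops are discarded. An *arc* is an edge together with a direction. The unit vector of vertex $v$ is $\chi_v$, and $f(S)=\sum_{s\in S}f(s)$. For a vector with $x(V)=0$, $\|x\|$ is the sum of its positive entries, which is half its $\ell_1$-norm. Time is measured on a word RAM.

A *complete $k$-intersection* for a root $r$ is a set of arcs with in-degree $k$ at each vertex other than $r$, partitioned into $k$ spanning trees (directions ignored). At least $k|S|-k(|S|-1)=k$ of its arcs enter each nonempty $S\subseteq V-r$.

**Fact A** (edge connectivity [Ga95a]). Given a digraph, $r$ and $k$, in time $O(k(m+n)\log n)$ one can find either a complete $k$-intersection or a nonempty $S\subseteq V-r$ entered by fewer than $k$ arcs.

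**Fact B** (set union [GaT85]). Let the vertices of a given rooted $n$-vertex tree start as singleton sets. An operation either names the set containing a vertex, or merges the sets of a vertex and its parent. Any $\ell$ operations can be done on-line in time $O(n+\ell)$.

## 2. Scaling orientations

Let $G=(V,E)$ be $2k$-edge-connected with $n\ge 2$, so $m\ge kn$. This connectivity is clearly necessary for a solution. It is tested by applying Fact A with parameter $2k$ to the digraph containing both directions of every edge.

### 2.1. Jumps and swaps

Let $d_D$ be the in-degree vector of an orientation $D$, and let $\gamma(S)$ count the edges with both ends in $S$. If $d_D=y$, the number of arcs entering $S$ is
$$\rho(S)=y(S)-\gamma(S).$$
So $k$-connectivity depends only on $y$. Call $y$ *feasible* if it is the in-degree vector of a $k$-connected orientation.

Fix a feasible $y$. A set $S$ is *tight* if $\rho(S)=k$. Submodularity of $\rho$ gives the following rule:
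$$S,T\text{ tight},\quad S\cap T\ne\emptyset,\quad S\cup T\ne V\quad\text{imply}\quad S\cap T,\ S\cup T\text{ tight}. \tag{1}$$
Write $u\Rightarrow v$ if every tight set containing $v$ contains $u$. This relation is reflexive and transitive. When $u\Rightarrow v$ and $u\neq v$ we call $uv$ a *jump*. The *holes* of $u$ are the maximal tight sets avoiding $u$. They are disjoint by (1), and $u\Rightarrow v$ exactly when $v$ lies in none of them.

To *swap* along a jump $uv$ is to replace $y$ by $y'=y+\chi_u-\chi_v$. The vector $y'$ is feasible: it results from reversing a directed path from $u$ to $v$, and the sets that lose an entering arc were not tight.

**Lemma 2.1.** If $a\Rightarrow b$ holds for exactly one of $y$ and $y'$, then $a\Rightarrow v$ and $u\Rightarrow b$ hold for $y$.

*Proof.* Among the sets containing $b$ but not $a$, some set $S$ is tight for one of the two vectors, and none is tight for both. The swap does not change $\rho$ on sets containing both or neither of $u,v$. So $S$ contains exactly one of $u,v$.

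Suppose a $y$-tight set $T$ contains $v$ but not $a$. Then $u\in T$, so $T$ is tight for both vectors. By (1), $S\cup T$ is tight for one vector. It contains $u$ and $v$, so it is tight for both, a contradiction.

Suppose a $y$-tight set $T$ contains $b$ but not $u$. Then $v\notin T$. The same argument shows that $S\cap T$ is tight for both vectors, again a contradiction. ∎

**Lemma 2.2.** Let $y,z$ be feasible, $p\in\mathbf R^V$ and $\eta\ge0$. If $p(a)\le p(b)+\eta$ for every jump $ab$ of $y$, then $p\cdot(z-y)\le\eta\|z-y\|$.

*Proof.* We use induction on $\|z-y\|$, assuming the hypothesis only for jumps from $U=\{a: z(a)>y(a)\}$ to $W=\{b: z(b)<y(b)\}$. If $z\neq y$, take $u\in U$. Every hole $S$ of $u$ has $z(S)\ge y(S)$, and $z(V)=y(V)$. Hence some $v\in W$ lies in no hole. Choose such a $v$ with $p(v)$ least, and swap along $uv$.

The swap lowers $\|z-y\|$ by 1 and lowers $p\cdot(z-y)$ by $p(u)-p(v)\le\eta$. Neither $U$ nor $W$ grows. For a new jump $ab$ from $U$ to $W$, Lemma 2.1 and the choice of $v$ give $p(a)\le p(v)+\eta\le p(b)+\eta$. So induction applies. ∎

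### 2.2. The Main Routine

Subtracting a constant from both costs of an edge does not change the problem. So let each edge $e$ have a *cheap* direction of cost 0 and a *dear* direction of cost $c(e)$, where $0\le c(e)\le2N$.

Each scale has a unit $\epsilon$, a power of two. Edge $e$ is *light* if $c(e)<9\epsilon$. The dear direction of $e$ has *weight*
$$w=\lfloor c(e)/\epsilon\rfloor-6,$$
and the cheap direction has the negative of this weight. Thus the dear direction of a nonlight edge weighs at least 3. Jumps have weight 0.

A *residual arc* of an orientation is the unused direction of an edge. Given an integral *potential* $p$ on the vertices, an arc or jump $uv$ has *reduced weight*
$$\bar w(uv)=w(uv)+p(v)-p(u).$$

Put $\mu=104kn$. The *Refining Procedure* of Section 3 takes a $k$-connected orientation and a potential satisfying
$$\bar w\ge0\text{ on jumps},\qquad \sum_{e\text{ residual}}\max\{0,\,2-\bar w(e)\}\le\mu. \tag{2}$$
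It returns a $k$-connected orientation and a potential with $\bar w\ge-1$ on all jumps and residual arcs.

The *Main Routine* keeps a partition of $V$ into *parts*. On the graph obtained by contracting each part, it keeps a $k$-connected orientation $D$ and a potential $p$. The following conditions hold between scales.

(3a) The light edges inside each part make that part $2k$-edge-connected. (A single vertex qualifies.)

(3b) Fewer than $2kn$ light edges join different parts.

(3c) $\bar w\ge0$ on jumps and $\bar w\ge-2$ on residual arcs.

Initially $\epsilon$ is the least power of two that is at least $N$, so all edges are light. The only part is $V$, $D$ is empty and $p=0$. The next four steps form a *scale*. They are repeated while $32kn\epsilon>1$.

*Split Step.* Halve $\epsilon$. While some part can be divided into two nonempty sets joined by fewer than $2k$ light edges, divide it.

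*Expand Step.* For each old part that was divided, take the edges inside it that were light before the halving, and contract the new parts. This graph is $2k$-edge-connected; say it has $n'$ vertices. Use Lemma 6.1 to find a $k$-connected orientation of a spanning subgraph with at most $2kn'$ edges, and add those arcs to $D$. Add all other edges that newly join different parts to $D$ in their cheap directions. Give every new part twice the potential of the old part containing it.

*Refine Step.* If there is more than one part, apply the Refining Procedure to $D,p$.

*Level Step.* Simultaneously replace each $p(u)$ by $\min\{p(v):u\Rightarrow v\}$. ∎

After the last scale the routine divides all parts into single vertices. It extends $D$ to $G$ as in the Expand Step, using the currently light edges, and returns the result.

**Lemma 2.3.** Under conditions (3), $D$ has fewer than $4kn$ dear arcs.

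*Proof.* By (3b) we need only count nonlight dear arcs $uv\in D$. For such an arc,
$$-2\le\bar w(vu)\le-3+p(u)-p(v).$$
So $p(u)>p(v)$, and by (3c) $uv$ is not a jump. This means that $uv$ enters a tight set.

Fix a root, and a complete $k$-intersection in each of $D$ and its reversal. The first contains all arcs entering a tight set that avoids the root. The second contains the reversals of all arcs entering a tight set that includes the root. Together they have fewer than $2kn$ arcs. ∎

**Lemma 2.4.** Every scale gives the Refining Procedure a valid input and restores (3).

*Proof.* The Split Step ensures (3a). An edge that is light now was light in all earlier scales. There are fewer than $n$ divisions in the whole algorithm, so (3b) follows.

After the Expand Step $D$ is $k$-connected. Indeed a set that divides an old part is entered by at least $k$ arcs inside that part, and any other set corresponds to a set of the old contracted graph. Old tight sets stay tight. So a jump either lies within an old part or projects to an old jump. In both cases $\bar w\ge0$.

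Halving $\epsilon$ changes a dear weight $w$ to $2w+6$ or $2w+7$. The ends of a newly added edge have equal potential. Hence the residual arcs obey the following bounds.

| Edge, and its direction in $D$ | $\bar w$ of its residual arc | Number of edges |
|---|---|---|
| old, cheap | $\ge2(-2)+6=2$ | |
| new, cheap, nonlight | $\ge3$ | |
| old, dear | $\ge2(-2)-7=-11$ | $<4kn$ |
| new, cheap, light | $\ge-6$ | $<2kn$ |
| new, dear (so $c<18\epsilon$) | $\ge-11$ | $\le2kn$ |

The sum in (2) is therefore at most $13\cdot8kn=\mu$.

After the Refine Step every jump has $\bar w\ge-1$. So the Level Step lowers each potential by 0 or 1, which leaves $\bar w\ge-2$ on residual arcs. Transitivity of $\Rightarrow$ gives $\bar w\ge0$ on jumps. ∎

## 3. Refining

This section works on the contracted graph. Let $D_0,p_0$ be the input, with in-degree vector $y_0$ and reduced weights $\bar w_0$.

The procedure keeps an orientation $D$, which need not be $k$-connected, a feasible vector $y$, and a potential $p$. Residual arcs refer to $D$, and jumps refer to $y$. We call both *links*. The invariant is
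$$\bar w\ge-1\text{ on every link}. \tag{4}$$
A link is *admissible* if $\bar w=-1$.

Put $x=d_D-y$. A vertex with $x(u)>0$ holds $x(u)$ *tokens*, and a vertex with $x(u)<0$ is a *sink*. To *push* a residual arc $uv$, replace $vu$ by $uv$ in $D$. To push a jump, swap along it. Either push adds $\chi_v-\chi_u$ to $x$. If $u$ holds a token, this carries the token to $v$, where it vanishes if $v$ is a sink. The *height* of a vertex, and of its tokens, is given by $h=p-p_0$.

Let $L=\lceil\sqrt\mu\,\rceil+1$. The Refining Procedure has three steps.

*Start Step.* Begin with $D_0,y_0,p_0$. Push every residual arc of $D_0$ with $\bar w_0<0$.

*Auction Step.* Execute rounds $t=1,\dots,L$. In round $t$, while some token has height less than $t$, choose one and *move* it repeatedly until it vanishes or has height $t$. To move a token at $u$, push an admissible link leaving $u$ if there is one, and otherwise increase $p(u)$ by 1.

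*Path Step.* While some vertex $s$ holds a token, do the following. Compute distances from $s$, giving each link length $\bar w+1$. Let $\delta$ be the distance to a nearest sink. Increase each $p(v)$ by $\max\{0,\delta-\mathrm{dist}(v)\}$. Find an admissible path with fewest links from $s$ to a sink, and push its links in order. ∎

When no token is left we have $d_D=y$. Given (4), $D,p$ is then the required output.

**Lemma 3.1.** Condition (4) holds from the end of the Start Step on. Each iteration of the Path Step is well defined and removes a token.

*Proof.* The Start Step leaves all reduced weights nonnegative. Raising a vertex with no admissible outgoing link preserves (4). So does pushing an admissible residual arc, whose reversal has $\bar w=1$.

Consider pushing an admissible jump $uv$. If this creates or destroys a jump $ab$, Lemma 2.1 gives $a\Rightarrow v$ and $u\Rightarrow b$ before the push. Hence
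$$p(a)\le p(v)+1=p(u)\le p(b)+1. \tag{5}$$
Thus (4) is preserved. If moreover $p(a)=p(b)+1$, equality holds throughout (5), so $ub$ was an admissible jump.

Now consider the Path Step. Let $S$ be the set reachable from $s$ along residual arcs. No arc of $D$ enters $S$, so $d_D(S)=\gamma(S)\le y(S)$. Since $x(s)>0$, $S$ contains a sink, and $\delta$ is finite. The potential change adds $\min\{\mathrm{dist}(u),\delta\}-\min\{\mathrm{dist}(v),\delta\}$ to the length of each link $uv$. Lengths stay nonnegative, and a shortest path to a nearest sink becomes admissible.

The chosen path has no *shortcut*, that is, no admissible jump skipping forward along it. Push its first link $uv$. If this is a residual arc, no jump changes. If it is a jump, then by the remark after (5) it cannot create or destroy an admissible jump $ab$ with $b$ beyond $v$ on the path, since $ub$ would have been a shortcut. So the rest of the path is still admissible and has no shortcut. By induction the token reaches the sink. ∎

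By (2) the Start Step creates at most $\mu$ tokens. Later steps create no token and no sink, and never raise a sink. So $h\ge0$ everywhere and $h=0$ on sinks.

At any time let $A$ be the set of arcs in $D$ but not in $D_0$. Then
$$d_D-y_0=\sum_{uv\in A}(\chi_v-\chi_u),\qquad p_0\cdot(y-y_0)\le0, \tag{6}$$
where the inequality follows from (2) and Lemma 2.2.

**Lemma 3.2.** At any time after the Start Step, $h\cdot x\le\mu+\|x\|$.

*Proof.* For $uv\in A$ the arc $vu$ is residual, so (4) gives $\bar w_0(uv)+h(v)-h(u)\le1$. Summing,
$$h\cdot(d_D-y_0)\le |A|-\bar w_0(A).$$
By (6), and Lemma 2.2 with $\eta=1$,
$$h\cdot(y_0-y)\le p\cdot(y_0-y)\le\|y_0-y\|\le|A|+\|x\|.$$
Add the two inequalities, and note that $2|A|-\bar w_0(A)\le\mu$ by (2). ∎

Let $X_t$ be the number of tokens after round $t$, and $X_0$ the number after the Start Step. During round $t$ no height exceeds $t$, and at its end every token has height $t$. So the lemma gives
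$$X_t\le\mu/\max\{1,t-1\}. \tag{7}$$

**Lemma 3.3.** The Auction Step makes $O(n\sqrt\mu+\mu\log\mu)$ moves. The Path Step has at most $\sqrt\mu$ iterations.

*Proof.* The second statement is (7) for $t=L$.

At most $nL$ moves raise a potential. To count the pushes, let $\Phi=w(A)+p\cdot x$. Each push of an admissible link lowers $\Phi$ by 1. By (6) and $h\cdot x\ge0$,
$$\Phi=\bar w_0(A)+p_0\cdot(y_0-y)+h\cdot x\ge\bar w_0(A).$$
Equality holds just after the Start Step, and that step makes $\bar w_0(A)$ as small as possible. So $\Phi$ never falls below its value at that time. The number of pushes is therefore at most the total increase of $\Phi$ caused by raising potentials.

Raising $p(u)$ increases $\Phi$ by the number of tokens at $u$. One of these is the moving token. Any other goes from height $t-1$ to height $t$, which happens to it at most once in round $t$. The total increase is thus at most $nL+\sum_{t<L}X_t$. Now apply (7). ∎

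## 4. Maintaining the jumps

This section proves the following lemma for any $2k$-edge-connected graph with $n\ge2$. Recall that $kn\le m$.

**Lemma 4.1.** Given a $k$-connected orientation, after $O(km\log n)$ preprocessing time its in-degree vector $y$ can be maintained under these operations:

(i) list all jumps, in time $O(nm)$;

(ii) swap along a jump, in time $O(m)$;

(iii) given $u$ and $Z\subseteq V-u$, find a jump from $u$ into $Z$ or report that there is none, in time $O(m)$.

An orientation with in-degree vector $y$ can be produced at any time in $O(m)$ steps.

### 4.1. Listing jumps

Fix a root $r$. We store edge-disjoint spanning trees $T_1,\dots,T_k$ and an orientation of the remaining edges, called the *free arcs*. We require that directing the trees away from $r$ gives an orientation with in-degree vector $y$. Fact A provides the initial trees, since redirecting them away from $r$ changes no in-degree.

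Call a nonempty set *closed* if it induces a subtree of each $T_i$ and no free arc enters it. A set avoiding $r$ is entered by every tree, so it is tight exactly when it is closed. A closed set containing $r$ is entered by no arc, so it equals $V$.

Let $Y(v)$ be the smallest closed set containing $v$. To compute it, direct the trees away from $v$. A set containing $v$ is now closed exactly when no arc enters it. So $Y(v)$ consists of the vertices that can reach $v$, and is found in time $O(m)$.

We have $u\in Y(v)$ exactly when every tight set that contains $v$ and avoids $r$ contains $u$. For the tight sets containing $r$, we keep a second copy of the structure for the reversed orientation. Its tight sets are the complements of ours. Writing $Y^R$ for its smallest closed sets,
$$u\Rightarrow v\quad\text{if and only if}\quad u\in Y(v)\text{ and }v\in Y^R(u). \tag{8}$$
Computing all $2n$ sets proves (i).

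### 4.2. Swapping

Given $u\in Y(v)-v$, we show how to rearrange the structure so that $u$ gains an entering free arc and $v$ loses one. By (8) the same method updates the second copy, with $u$ and $v$ interchanged.

Direct the trees away from $v$. Give the arcs of $T_i$ color $i$ and the free arcs color 0. Search backward from $v$ using a first-in first-out queue. To *scan* a vertex $a$, mark the free arcs entering $a$. Then climb each $T_i$ from $a$, marking arcs, until reaching $v$ or an arc already marked. Whenever the tail of a newly marked arc has never been queued, append it to the queue and say that the arc *discovers* it.

The search takes time $O(m)$ and reaches all of $Y(v)$. Once a vertex has been scanned, all $k$ tree paths from $v$ to it are marked.

The *predecessor* of a marked arc is the previous arc of the same climb, if there is one. Otherwise it is the arc that discovered the vertex being scanned. Arcs entering $v$ have no predecessor. Follow predecessors from the arc that discovered $u$. This gives a directed trail $e_s,\dots,e_1$ from $u$ to $v$, marked in the order $e_1,\dots,e_s$. The arc $e_1$ is free.

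Reverse the trail. Give the reversal of $e_j$ the old color of $e_{j+1}$ for $j<s$, and give the reversal of $e_s$ color 0. The reversal of $e_j$ has the same head as $e_{j+1}$. So the free in-degrees change as required. For each $i\ge1$, every vertex other than $v$ still has exactly one entering arc of color $i$, and $v$ has none. It remains to show that no such color has a directed cycle.

A cycle of color $i$ would contain the reversal of some $e_j=ab$; take $j$ least. Then $e_{j+1}$ had color $i$. Follow the cycle backward from $b$. It agrees with the old $T_i$ until the first vertex whose entering arc of color $i$ was replaced. Say $e_{l+1}$ was replaced there by the reversal of $e_l$. Then $l\ge j$, and $e_{l+1}$ lies on the old $T_i$-path from $v$ to $b$.

If $e_j$ had color $i$, that first vertex is $b$ itself and $l+1=j$, a contradiction. Otherwise $e_j$ discovered $a$, and $e_{j+1}$ was marked while scanning $a$. But $b$ was queued, and hence scanned, before $a$. So $e_{l+1}$ was marked before $e_{j+1}$, again contradicting $l\ge j$. This proves (ii).

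### 4.3. Finding a jump

Direct the trees away from $r$ and compute all depths. Call a tight set avoiding both $u$ and $r$ a *pocket*. By (8) we seek a vertex of $Z\cap Y^R(u)$ that lies in no pocket. By (1), a maximal pocket contains every pocket it meets.

Keep a partition of $V$ into *blocks*, each with a list of its entering arcs. A block is a single vertex or a pocket already found. Initially all blocks are single vertices. For each $v\in Z\cap Y^R(u)$ not yet known to be in a pocket, grow a set $S$ from $\{v\}$ by two rules.

(a) If a free arc enters $S$, add the block containing its tail.

(b) If two arcs of one tree enter $S$, take the one whose head is deeper in that tree (either one in a tie), and add the block containing its tail.

If $S$ ever contains $u$ or $r$, stop and return $v$. Otherwise growth ends with $\rho(S)\le k$. Then $S$ is a pocket, and it becomes a block. If all candidates are exhausted, report that there is no jump.

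We must show that a returned vertex is in no pocket. Suppose $v$ lies in a maximal pocket $M$. No free arc enters $M$. Each tree enters $M$ only at the unique shallowest vertex of the subtree that $M$ induces. So as long as $S\subseteq M$, the tail chosen by either rule is in $M$, and so is its whole block. Thus $S$ never leaves $M$, and $v$ is not returned.

To apply the rules, examine the list of each block as it joins $S$. Discard arcs whose tail is in $S$, and apply (a) to the other free arcs. Hold back at most one arc from each tree. When a second arc of that tree is examined, discard the held arc if its tail has since joined $S$, and otherwise apply (b). Hold the arc that remains. When no unexamined arcs are left, the held arcs form the list of the new block.

Each block joins a growing set at most once. The original lists have total length $m$, and there are at most $n$ new lists, each of length $k$. Every block is a subtree of $T_1$. So Fact B maintains the partition, if we flag the blocks of $S$ during growth and merge them along $T_1$ when it ends. The total time is $O(m+kn)=O(m)$. This proves (iii) and completes Lemma 4.1. ∎

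## 5. The overall algorithm

**Theorem 5.1.** Let the costs be integers of magnitude at most $N$. For $1\le k\le n$, a minimum-cost $k$-connected orientation of a $2k$-edge-connected multigraph can be found deterministically in time
$$O((\sqrt{kn}+k\log n)\,nm\log(nN)).$$
A minimum-cost dijoin of a weakly connected digraph can be found deterministically in time
$$O(n^{3/2}m\log(nN)).$$

*Proof.* We first show that the Main Routine returns an optimum. Consider $D,p$ after the last scale. Then $32kn\epsilon\le1$, and each $c(e)/\epsilon$ is an integer. Let $D^*$ be any $k$-connected orientation of the contracted graph. Let $B$ be the set of its arcs not in $D$, of which $\beta^+$ are dear and $\beta^-$ are cheap.

By (3c) and Lemma 2.2,
$$w(B)\ge w(B)+p\cdot(d_{D^*}-d_D)=\bar w(B)\ge-2(\beta^++\beta^-).$$
Lemma 2.3 gives $\beta^-<4kn$. Therefore
$$\frac{\mathrm{cost}(D^*)-\mathrm{cost}(D)}{\epsilon}=w(B)+6\beta^+-6\beta^-\ge-8\beta^->-32kn.$$
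Costs are integers, so $D$ is optimum on the contracted graph. Every $k$-connected orientation of $G$ contracts to some such $D^*$ of no greater cost. The final expansion adds no cost, because a light edge now has $c(e)<9\epsilon<1$. So the output is optimum.

There are $O(\log(nN))$ scales. We bound the time for one of them.

- The Split Step uses Fact A $O(n)$ times, in total time $O(knm\log n)$.
- The Expand Step takes time $O(kn^2+km\log n)$ by Lemma 6.1.
- Initializing Lemma 4.1 takes time $O(km\log n)$.
- A move at $u$ takes time $O(m)$. It scans the residual arcs leaving $u$, uses operation (iii) with $Z=\{v:p(v)=p(u)-1\}$, and makes at most one push.
- An iteration of the Path Step takes time $O(nm)$. It lists the jumps, runs Dijkstra's algorithm and a breadth-first search, and makes fewer than $n$ pushes.
- The Level Step takes time $O(nm)$.

By Lemma 3.3 and $\mu=O(kn)$, the total is $O((\sqrt{kn}+k\log n)nm)$.

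The numbers stay small. By Lemma 3.2 no token has height above $2\mu$, so every $\delta$ is at most $2\mu$. A scale thus doubles each potential and then changes it by $O(\mu^{3/2})$. Hence potentials have $O(\log(nN))$ bits.

For dijoins we use the reduction given in [Ga93]. Arcs of negative cost belong to every optimum, so give them cost 0 and add them to the answer at the end. Replace each arc $uv$ by two parallel edges. Each costs 0 in direction $uv$, and the cost of the arc in direction $vu$.

Reversing one copy of each arc of a dijoin gives a strongly connected orientation of the same cost. Conversely, in a strongly connected orientation the arcs with a reversed copy form a dijoin of no greater cost. Now apply the first part with $k=1$. ∎

The theorem implies both bounds of [Ga93, Theorem 7.1]. Since $k\le n$, we have $\sqrt{kn}+k\log n=O((kn)^{2/3})$. Since $kn\le m$, we also have
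$$(\sqrt{kn}+k\log n)nm\le nm^{3/2}+m^2\log n.$$
For dijoins, $m\ge n-1$ gives $\sqrt n=O(\min\{n^{2/3},\sqrt m\})$.

## 6. Feasibility

The Expand Step needs an algorithmic form of Nash-Williams' orientation theorem. We follow Frank's polyhedral proof of that theorem, which starts by directing half of every edge each way. The argument uses only Section 2.1 and Lemma 4.1.

**Lemma 6.1.** In a $2k$-edge-connected graph with $n\ge2$, a $k$-connected orientation of a spanning subgraph with at most $2kn$ edges can be found in time $O(kn^2+km\log n)$.

*Proof.* Take both directions of every edge and find a complete $2k$-intersection. Its underlying edges form a $2k$-edge-connected spanning subgraph $H$ with at most $2kn$ edges.

Double each edge of $H$ and direct the two copies oppositely. This orientation is $2k$-connected. Apply Lemma 4.1 to it, with $2k$ in place of $k$. Every tight set $S$ has even sum $y(S)=2\gamma_H(S)+2k$, and $y(V)$ is even.

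Suppose $y(u)$ is odd. The holes of $u$ are disjoint, so the sum of $y$ outside them is even. Hence there is a jump $uv$ with $y(v)$ odd. Find one and swap along it. After at most $n/2$ such swaps, each taking time $O(kn)$, every entry of $y$ is even.

Take an orientation of the doubled graph with in-degree vector $y$. If the two copies of an edge agree, give that edge of $H$ their direction. The other edges of $H$ have even degree at every vertex. Partition them into cycles and direct each cycle. The resulting orientation of $H$ has in-degree vector $y/2$. So every nonempty proper set $S$ is entered by $(y(S)-2\gamma_H(S))/2\ge k$ arcs. ∎
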